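# The iteration complexity of a subgradient method for vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bello Cruz proposed a subgradient method for convex vector optimization that avoids scalarization, and studied its convergence when some feasible point dominates the iterates. We determine how slow the method can be under this hypothesis, for $m$ convex Lipschitz objectives in unrestricted dimension. With suitable stepsizes, one of the first $N$ iterates is weakly efficient up to an error $O(N^{-1/(2m)})$. Conversely, for every admissible nonincreasing stepsize sequence and every large $N$, we construct polyhedral problems that satisfy the hypothesis and on which all of the first $N$ iterates have error $\Omega(N^{-1/4})$ if $m=2$, and $\Omega(N^{-168/m})$ in general. The worst-case complexity is therefore $\Theta(\varepsilon^{-4})$ for two objectives and $\varepsilon^{-\Theta(m)}$ for $m$ objectives, against $\Theta(\varepsilon^{-2})$ in the scalar case.

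**Keywords:** Iteration complexity, lower bounds, projected subgradient method, vector optimization.

**Mathematical Subject Classification (2020):** 90C29, 90C25, 90C60.

## 1 Introduction

We begin with notation. All inner products and their norms are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $B[x;\rho]$ is the closed ball with center $x$ and radius $\rho$. We write $e_j$ for canonical basis vectors, $\Delta$ for the unit simplex of $\mathbb{R}^m$, and $\preceq$ for the componentwise order.

Let $C\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $f=(f_1,\dots,f_m):\mathbb{R}^n\to\mathbb{R}^m$ have convex components. We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in C. \tag{1}$$

A point $x\in C$ is weakly efficient if no point of $C$ is strictly better in every objective. We measure the failure of this property by

$$\operatorname{gap}(x):=\max_{z\in C\cap B[x;1]}\ \min_{1\le i\le m}\{f_i(x)-f_i(z)\}.$$

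By convexity, the gap vanishes exactly at the weakly efficient points. If $C$ has diameter at most one, it is the usual merit function of multiobjective optimization; see [13].

The method of Bello Cruz [2] computes the steepest descent direction of [4, 7] from one arbitrary subgradient of each objective. Its analysis assumes, as does that of [7], that some feasible point dominates all iterates from some index on. The conclusion in [2] is that the cluster points are weakly efficient, and no rate is given. We ask what rate this hypothesis can yield, and use it in the following normalized form.

**(H)** Each $f_i$ is $1$-Lipschitz, and there is $x^*\in C$ with $\|x^0-x^*\|\le1$ and $f(x^*)\preceq f(x^k)$ for all iterates $x^k$.

Under (H), we prove that suitable stepsizes give $\min_{k<N}\operatorname{gap}(x^k)=O(N^{-1/(2m)})$. Our main result is that the dependence of the exponent on $m$ is unavoidable. For two objectives, the order $N^{-1/4}$ is exact. For $m$ objectives and large $N$, no bound of smaller order than $N^{-168/m}$ is valid. The lower bounds hold for every nonincreasing stepsize sequence that is allowed in [2] and bounded by one. The examples, including their dimension, depend on $N$ and on the stepsizes. They are differentiable at every iterate, so no rule for choosing subgradients avoids them.

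For smooth convex objectives, rates of order $1/N$ are known under boundedness assumptions, for any number of objectives; see [5, 13], and [8] for other rules of combining gradients. For nonsmooth objectives, descent can be recovered from the whole subdifferential [1] or from several subgradients per objective [6]. It was recently shown that non-affine rules for combining gradients fail to preserve monotonicity [3]. We know of no earlier rate for the method of [2] in the nonsmooth case, and of no lower bound under (H) beyond the scalar one, of order $N^{-1/2}$ [10].

Our construction uses several known ideas. Emulating many projections by a few, with little loss of norm, underlies the divergent products of projections of Paszkiewicz, Kopecká and Müller; see [9]. We need an emulation with almost linear overhead, and obtain it by a different construction. The labels in Lemma 4 are a write-once memory code in the manner of Rivest and Shamir [11]. Proposition 1 uses the Gaussian embedding into a Hilbert sphere [12] and the standard technique of building a worst-case function from prescribed values and subgradients [10, 14].

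Section 2 recalls the method. Section 3 contains the basic inequality and the combinatorial constructions. Section 4 proves the upper and lower bounds.

## 2 The subgradient method

The stepsizes satisfy

$$\beta_k>0,\qquad \sum_{k=0}^\infty\beta_k=\infty,\qquad \sum_{k=0}^\infty\beta_k^2<\infty. \tag{2}$$

We call $\{\beta_k\}$ *admissible* if it satisfies (2) and $1\ge\beta_0\ge\beta_1\ge\cdots$.

**Algorithm A** (Bello Cruz [2])

**Initialization step:** Choose $x^0\in C$.

**Iterative step:** Choose $u_i^k\in\partial f_i(x^k)$ for $1\le i\le m$. Put $\eta_k=\max_i\|u_i^k\|$, $\alpha_k=\beta_k/\eta_k$ and

$$v^k=\arg\min_{w\in C-x^k}\Big\{\tfrac12\|w\|^2+\alpha_k\max_i\langle u_i^k,w\rangle\Big\}. \tag{3}$$

Stop if $\eta_k=0$ or $v^k=0$. Otherwise set $x^{k+1}=x^k+v^k$.

If the algorithm stops, the last iterate is weakly efficient [2], and we continue the sequence as a constant. The method is stated in [2] for a general ordering cone. If the dual cone is generated by $y_1,\dots,y_m$, a run with these generators is a run of Algorithm A on the functions $y_i^Tf$. Our upper bound thus covers polyhedral cones, with $m$ the number of generators.

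The natural comparison is with scalarization. Suppose that $C$ has diameter at most one and the $f_i$ are $1$-Lipschitz. The gap is at most the optimality error for $\frac1m\sum_if_i$. Hence $N$ steps of the scalar projected subgradient method produce a point with gap at most $N^{-1/2}$, for every $m$. This applies to all the examples below.

## 3 Preliminaries

**Lemma 1.** *At each iteration of Algorithm A there is $\lambda^k\in\Delta$ such that, for all $z\in C$,*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\alpha_k\langle\lambda^k,f(x^k)-f(z)\rangle+\beta_k^2. \tag{4}$$

*Proof.* The optimality conditions of (3) give $\lambda^k\in\Delta$ such that $x^{k+1}$ is the projection of $x^k-\alpha_k\sum_i\lambda_i^ku_i^k$ onto $C$. Now use nonexpansiveness of the projection, the subgradient inequalities, and $\alpha_k\|\sum_i\lambda_i^ku_i^k\|\le\beta_k$. □

Normalize $f(x^*)=0$. By (4), the guaranteed progress toward $x^*$ is governed by the values of the objectives that currently carry weight. We will make the method follow a closed curve on which these values are very small, although the gap is not.

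**Definition 1.** An *$(m,\mu,\varepsilon)$-cycle* consists of convex $1$-Lipschitz functions $g_1,\dots,g_m$ on some $\mathbb{R}^d$, a nonconstant continuous piecewise affine curve $p:\mathbb{R}\to B[0;1]$, and a piecewise constant index $i(t)$. Both $p$ and $i$ have period $\Pi$. With $\gamma(t):=g_{i(t)}(p(t))$, we require:

(a) $-\dot p(t)\in\partial g_{i(t)}(p(t))$ except at the breakpoints;

(b) $0\le g_i(p(t))\le1$ for all $i$ and $t$;

(c) $\int_0^\Pi\gamma(t)\,dt\le\min\{1,\mu\Pi\}$;

(d) for each $t$ there is $z\in B[0;1]$ with $g_i(z)\le g_i(p(t))-\varepsilon$ for all $i$.

We can increase $m$ by repeating a function. We will also use the following **rescaling**. If the functions are $\Lambda$-Lipschitz and all the points involved lie in $B[0;\rho]$, pass to $g_i(\rho\,\cdot)/(\Lambda\rho)$ and $p(\rho t/\Lambda)/\rho$. This preserves (a), divides values and margins by $\Lambda\rho$, and divides the integral in (c) by $\rho^2$.

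Cycles with many objectives will be assembled from discrete pieces. Each color below will become one objective.

**Definition 2.** A *chain* in a Euclidean space is a finite sequence of steps. Step $j$ has a segment $I_j=[x_j,x_{j+1}]$, an affine function $\ell_j$ and a color, such that:

(C1) $x_{j+1}=x_j-\nabla\ell_j$ and $\|\nabla\ell_j\|\le1$;

(C2) $|\ell_j|\le1$ on $I_j$;

(C3) $\ell_{j'}\le\ell_j$ on $I_j$ whenever steps $j$ and $j'$ have the same color.

The next device magnifies a chain while keeping the bound (C2), at the price of extra coordinates and colors.

**Definition 3.** An *amplifier of type $(a,q,M)$* consists of a Euclidean space $Z$, a linear function $\chi$ on $Z$, and integers $2\le q\le r\le M$, with the following property. Any chain in any Euclidean space $E$ can be turned into a chain in $E\times Z$ by replacing each step $j$ with a block of exactly $M$ steps from $(qx_j,0)$ to $(qx_{j+1},0)$, where:

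- exactly $r$ steps of the block, the *main* steps, have the color of step $j$ and the function
$$(x,z)\mapsto \frac{q^2}{r}\,\ell_j(x/q)+\chi(z); \tag{5}$$
- the other steps, called *auxiliary*, have functions of $z$ alone, and use at most $a$ colors in the whole chain, all of them new.

A vector $w\in Z$ *directs* the amplifier if $\langle\nabla h,w\rangle\le-1$ for every auxiliary function $h$.

Only main steps move $x$, each by $-(q/r)\nabla\ell_j$. Hence $x$ stays in $qI_j$ during block $j$, and (C3) holds automatically for main steps.

**Lemma 2.** *For every integer $q\ge2$ there is an amplifier of type $(4q+2,q,12q)$.*

*Proof.* Take $Z=\mathbb{R}$, $r=2q$ and $\chi(z)=-z/2$. The function (5) is $(\sigma-z)/2$, where $\sigma=q\ell_j(x/q)\in[-q,q]$. A main step raises $z$ by $1/2$ and lowers $\sigma$ by at most $1/2$. The auxiliary functions are $\pm(z-i)/2$ for integers $|i|\le q$, each with its own color. They allow any move between adjacent points of $\frac12\mathbb{Z}\cap[-q,q+\frac12]$.

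Before each main step, move $z$ to $\lfloor\sigma\rfloor$. Then $|\sigma-z|\le1$ along that step. After the last main step, return $z$ to $0$. This takes at most $2q+3(2q-1)+(2q+1)\le10q$ auxiliary steps. The total number of steps is even, since each changes $z$ by $\pm1/2$. Pad the block to length $12q$ with pairs of opposite moves. □

**Lemma 3.** *Amplifiers of types $(a,q,M)$ and $(a',q',M')$ yield one of type $(a+a',qq',MM')$.*

*Proof.* Apply them in succession, with disjoint coordinates and colors. The main steps of the main steps have the form (5) with $qq'$ and $rr'$. All other functions depend only on the added coordinates. □

The central lemma composes $L$ amplifiers, each with $16L^2$ colors, using only $11L$ colors in all. Registers indicate which function is wanted, and large multiples of their entries switch off the others. The slowdown caused by these large multiples is paid once, not $L$ times.

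**Lemma 4.** *Let $L\ge2$ be an integer, suppose that there is an amplifier of type $(16L^2,q,M)$, and put*

$$\overline M:=(8L)^5(6M)^{L+3}.$$

*Then there is an amplifier of type $(11L,q^L,M')$ with $M'\le\overline M$, directed by a vector of norm at most $\overline M/q^L$.*

*Proof.* Name the auxiliary colors of the given amplifier by elements of $\mathbb{Z}_{4L}^2$, and let $J=\mathbb{Z}_{4L}\times\{1,2\}$. A *label of rank $l$* is a subset of $J$ with $2l$ elements in each copy of $\mathbb{Z}_{4L}$. Its *code* in $\mathbb{Z}_{4L}^2$ is the pair of sums of these elements.

For $1\le l\le L$, every label of rank $l-1$ is contained in a label of rank $l$ with any prescribed code. Indeed, in each copy we need two distinct unused elements $u$ and $s-u$, with $s$ prescribed. This excludes at most $2(2L-2)+2<4L$ values of $u$.

Put $c=1/(32L^2)$, $M_1=3M-2r$ and $B=2M_1$, so that $2q\le B\le6M$.

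*Step 1: composition.* Let $\Gamma_0$ be a chain, and give each of its steps the empty label. For $l=1,\dots,L$, construct $\Gamma_l$ from $\Gamma_{l-1}$ by three operations.

(i) Apply the given amplifier, with new coordinates $z^l$ and a new copy of its colors. Give each step of a block a label $S$ of rank $l$ that contains the label of the replaced step. For an auxiliary step, choose $S$ with code equal to its color. Call these auxiliary steps *working* steps.

(ii) Add a register $\xi^l\in\mathbb{R}^J$, initially zero. Before each working step with label $S$, insert a *setting* step with function $-c\sum_{i\in S}\xi_i^l$. After it, insert a *resetting* step with the opposite function. Both get the label $S$, and each such function gets a color of its own. Thus $\xi^l=c\mathbf 1_S$ during the working step, and $\xi^l=0$ during main steps. A block now has $M_1$ steps. We refer to setting, working and resetting steps as the three *kinds* of steps of *stage $l$*.

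(iii) Add a real coordinate $y^l$, initially zero. Replace each step, with function $h$, by two steps with the same color and label, and with function

$$\frac h2-\frac{r}{M_1^2}\,y^l\quad\text{(steps of stage }l),\qquad\quad \frac h2+\frac{M_1-r}{M_1^2}\,y^l\quad\text{(main steps)}.$$

The path in the other coordinates is unchanged. In each block, the total rise and the total fall of $y^l$ both equal $2r(M_1-r)/M_1^2\le1/2$, so $y^l$ returns to zero. Its coefficients are at most $1/2$ in absolute value, and agree on steps of the same color. Hence $\Gamma_l$ is a chain.

In summary, each step of $\Gamma_{l-1}$, with function $h$, is replaced by $B$ steps. Of these, $2r$ are its *children*, with function $\frac{q^2}{2r}h(\cdot/q)$ plus a fixed linear function of $(z^l,y^l)$. By induction, along each step of $\Gamma_l$ the registers $\xi^1,\dots,\xi^l$ are nonnegative and vanish outside its label.

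*Step 2: comparison of functions.* Every step of $\Gamma_L$ descends either from a step of $\Gamma_0$, or from a step of stage $l$ in $\Gamma_l$ for a unique $l$. In the second case it inherits the stage and kind of that ancestor, and we call the ancestor's label $S$ its *address*. The later registers are zero along it. Therefore

$$\text{along a step with address }S,\text{ all registers are nonnegative and vanish outside }S. \tag{6}$$

If the ancestor has function $h_0$, the step has function $\theta_l\rho_lh_0(\cdot/\rho_l)+\chi_l$. Here $\rho_l=q^{L-l}$, $\theta_l=(q/(2r))^{L-l}\le1$, and the linear function $\chi_l$ depends only on $l$ and involves no register.

Take two steps of $\Gamma_L$ of the same stage $l$ and the same kind, with functions $h,h'$ and addresses $S,S'$. Put $D(\xi)=\sum_{i\in S}\xi_i-\sum_{i\in S'}\xi_i$. Consider any point obtained from the segment of the first step by decreasing register entries with indices outside $S$. We claim that, at such a point,

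$$D(\xi^{l'})\ge0\ \text{ for all }l',\qquad h'-h\le\frac{2B}{c}\,D(\xi^l). \tag{7}$$

The first inequality follows from (6). For setting and resetting steps, $h'-h=\pm\frac12\theta_lcD(\xi^l)$, which gives the second.

Working functions involve no register. If $S=S'$, the two working steps have the same color, and $h'\le h$ by (C3). If $S\ne S'$, then $D(\xi^l)\ge c\rho_l$, because $|S|=|S'|$. In $\Gamma_l$, the functions of stage $l$ depend only on $(z^l,\xi^l,y^l)$. This vector vanishes at both ends of each block, so its norm is at most $B/2$. By (C1) and (C2), on the segment of one step of stage $l$, the function of another exceeds its own by at most $B+2\le2B$. Thus $h'-h\le2B\rho_l$ in $\Gamma_L$, and (7) follows.

*Step 3: merging colors.* Add one more real coordinate $y^0$, initially zero, and put

$$\psi_i:=c\Big(\sum_{l=1}^L\xi_i^l-y^0\Big)\quad(i\in J),\qquad R:=\frac{2B}{c^2}.$$

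Note that $\sum_{i\in J}\|\nabla\psi_i\|=8Lc\sqrt{L+1}\le1/2$. Leave the descendants of $\Gamma_0$ unchanged. Replace every other step, with function $h$ and address $S$, by $R$ rounds. A round consists of one step with function $\psi_i$ for each $i\notin S$, followed by one step with function

$$\hat h:=\frac hR-\sum_{i\notin S}\psi_i.$$

Give each $\psi_i$ its own color, and color $\hat h$ by its stage and kind only. This uses $8L+3L$ auxiliary colors.

The displacement of a round is $-\nabla h/R$, so the $R$ rounds join the endpoints of the replaced segment. Each point of a round is obtained from a point of that segment by a displacement of norm at most $1/2$, which decreases register entries outside $S$ and changes $y^0$. The function $h$ does not involve these coordinates. By (6), the $\psi_i$ with $i\notin S$ vanish on the segment, so $\sum_{i\notin S}|\psi_i|\le1/4$ during the round. This gives (C1) and (C2).

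For (C3), let $\hat h'$ have the same color as $\hat h$. Since $|S|=|S'|$, the terms in $y^0$ cancel. Along a step with function $\hat h$, (7) gives

$$\hat h'-\hat h=\frac{h'-h}{R}-c\sum_{l'=1}^LD(\xi^{l'})\le\Big(\frac{2B}{cR}-c\Big)D(\xi^l)=0.$$

We have obtained a chain. Each step of $\Gamma_0$ has $(2r)^L$ descendants, of the form (5) with $q^L$ and $(2r)^L$. The number of steps of each stage in a block is fixed, and a round of stage $l$ has $8L-4l+1$ steps. Hence all blocks have the same length $M'$, and

$$M'\le8LRB^L=2^{14}L^5B^{L+1}\le\overline M.$$

*Step 4: the directing vector.* Let $\mathbf y_l$ be the unit vector of the coordinate $y^l$. Put $w_0=0$ and $w_l=(B/q)w_{l-1}+(M_1^2/r)\mathbf y_l$. In $\Gamma_l$, every function of a stage at most $l$ has derivative $-1$ along $w_l$. For stage $l$ this follows from (iii). For earlier stages it follows by induction from

$$-\frac q{2r}\cdot\frac Bq+\frac{M_1-r}{r}=-1.$$

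Since $B/q\ge2$, we have $\|w_L\|\le B^2(B/q)^L$. Now take $w=8LRw_L+\mathbf y_0/c$. Along $w$, each $\psi_i$ has derivative $-1$, and each $\hat h$ has derivative $-8L+|J\setminus S|\le-1$. Finally,

$$\|w\|\le2^{14}L^5B^{L+3}/q^L+32L^2\le\overline M/q^L.\qquad\square$$

Iterating Lemma 4 gives arbitrarily large magnification with a fixed number of colors.

**Lemma 5.** *Let $L\ge20$ be an integer. For all sufficiently large $Q$ there is an amplifier of type $(11L,q,M)$, directed by a vector $w$, such that*

$$q\ge Q,\qquad M\le Q^{7/L}q,\qquad\|w\|\le Q^{7/L}.$$

*Proof.* Put $L_i=2^iL$ and $t_d=L_0\cdots L_{d-1}\ln d$. Let $d$ be the largest integer with $d\,t_d\le\ln Q$, and let $p=\lceil\ln Q/t_d\rceil$. Then $d\to\infty$ as $Q\to\infty$, and for $d\ge2$,

$$d\le p\le(d+1)\frac{t_{d+1}}{t_d}+1\le(d+1)2^{d+1}L+1.$$

For large $Q$ it follows that $p(4d+2)\le4^{d+1}L^2=16L_{d-1}^2$. Lemmas 2 and 3 give an amplifier of type $(16L_{d-1}^2,q_d,\overline M_d)$ with $q_d=d^p$ and $\overline M_d=(12d)^p$.

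Apply Lemma 4 successively with $L_{d-1},\dots,L_0$. This is possible because $11L_{i+1}\le16L_i^2$. Let $q_i=q_{i+1}^{L_i}$ be the resulting magnifications, and let $\overline M_i$ be the bounds given by the lemma. Since $L_i\ge20$, we have $\ln\overline M_i\le(L_i+3)(\ln\overline M_{i+1}+3)$. The ratios $\omega_i=\ln\overline M_i/\ln q_i$ therefore satisfy

$$\omega_i\le\Big(1+\frac3{L_i}\Big)\Big(\omega_{i+1}+\frac3{\ln q_{i+1}}\Big),\qquad\omega_d=1+\frac{\ln12}{\ln d}.$$

Using $\sum_i3/L_i\le6/L$ and $\ln q_i\ge2\ln q_{i+1}$, we obtain

$$\omega_0\le e^{6/L}\Big(\omega_d+\frac6{\ln q_d}\Big)=e^{6/L}+o(1).$$

Also $\ln q_0=p\,t_d$, so $Q\le q_0\le Q^{1+1/d}$. Hence $\overline M_0/q_0\le Q^{e^{6/L}-1+o(1)}$. Since $e^{6/L}-1<7/L$ for $L\ge20$, the last amplifier has the required properties. □

## 4 Complexity analysis

We start with the upper bound, which needs no monotonicity of the stepsizes.

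**Theorem 1.** *Under (H), the iterates of Algorithm A satisfy, for every $N\ge1$,*

$$\min_{k<N}\operatorname{gap}(x^k)\le8\left(\frac{1+\sum_{k<N}\beta_k^2}{\sum_{k<N}\beta_k}\right)^{1/m}.$$

*Proof.* Let $\varepsilon\le1$ be the left-hand side. We may assume that $\varepsilon>0$ and $f(x^*)=0$. Put

$$\mu=\frac{1+2\sum_{k<N}\beta_k^2}{\sum_{k<N}\beta_k},\qquad A=\sum_{k<N}\alpha_k,\qquad c_k=2\alpha_k\langle\lambda^k,f(x^k)\rangle+\beta_k^2\ge0.$$

By (4) with $z=x^*$, and since $\alpha_k\ge\beta_k$, we have $\sum_{k<N}c_k\le1+2\sum_{k<N}\beta_k^2\le\mu A$.

As in the rising sun lemma, choose $a\in\{0,\dots,N\}$ maximizing $\sum_{k<a}(c_k-2\mu\alpha_k)$. The maximum is nonnegative, so $\sum_{k<a}\alpha_k\le A/2$. Hence $a<N$, and

$$\sum_{a\le k<b}c_k\le2\mu\sum_{a\le k<b}\alpha_k\quad(a<b\le N),\qquad\sum_{a\le k<N}\alpha_k\ge\frac1{2\mu}. \tag{8}$$

Order the objectives so that the numbers $\delta_i=f_i(x^a)$ are nondecreasing, and put $\delta_{m+1}=\infty$. Taking $b=a+1$ in (8) gives $\delta_1\le\mu$.

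We claim that

$$\max\{\delta_j,\mu\}\le d<\varepsilon/4\quad\Longrightarrow\quad\delta_{j+1}\le8d/\varepsilon. \tag{9}$$

Let $b$ be the first index in $(a,N]$ with $\|x^b-x^a\|\ge\delta_{j+1}/2$, or $b=N$ if there is none. Put $\tau=\sum_{a\le k<b}\alpha_k$. For $a\le k<b$ and $i>j$ we have $f_i(x^k)\ge\delta_i/2$. Consequently

$$\langle\lambda^k,f(x^a)-f(x^k)\rangle\le\delta_j+\langle\lambda^k,f(x^k)\rangle.$$

Let $z$ attain $\operatorname{gap}(x^a)$, and put $z_\theta=x^a+\theta(z-x^a)$ for $\theta\in[0,1]$. Then $f_i(z_\theta)\le f_i(x^a)-\theta\varepsilon$ for all $i$. Summing (4) and using (8),

$$0\le\|x^b-z_\theta\|^2\le\theta^2-2\theta\varepsilon\tau+4d\tau.$$

The choice $\theta=1$ gives $\varepsilon\tau<1$. The choice $\theta=\varepsilon\tau$ then gives $\tau\le4d/\varepsilon^2$, and $\theta=0$ gives $\|x^b-x^a\|\le4d/\varepsilon$. Since $\tau<1/\varepsilon<1/(4\mu)$, (8) shows that $b<N$. Thus $\delta_{j+1}/2\le\|x^b-x^a\|$, which proves (9).

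If $\mu(8/\varepsilon)^{m-1}<\varepsilon/4$, we could apply (9) with $d=\mu(8/\varepsilon)^{j-1}$ for $j=1,\dots,m$, and conclude that $\delta_{m+1}$ is finite. Therefore $\varepsilon^m\le8^m\mu/2$, which implies the theorem. □

For the lower bounds, we first convert a cycle into a run of Algorithm A. A lifting to a sphere supplies the dominating point. Additional coordinates then absorb the discretization error and force (3) to choose the desired weights.

**Proposition 1.** *Suppose that an $(m,\mu,\varepsilon)$-cycle exists, with $m\ge2$ and $N\mu^2\le1/8$. Let $\{\beta_k\}$ be admissible. Then there are $n$, convex polyhedral functions $f_1,\dots,f_m$ on $\mathbb{R}^n$, and $x^0\in C=B[0;1/2]$, such that $f$ is differentiable at all iterates of Algorithm A, (H) holds with $x^*=0$, and*

$$\operatorname{gap}(x^k)\ge\varepsilon/22000\qquad(0\le k\le N).$$

*Proof.* Replace $\mu$ by the mean of $\gamma$ over a period. It is positive, since $\gamma\ge0$ and $\dot\gamma=-\|\dot p\|^2$ between breakpoints. Thus $0<\mu\le1$ and $\mu\Pi\le1$.

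*Step 1: lifting the functions.* Let $H=L^2(\mathbb{R}^d)$, and let $\phi(x)\in H$ be the function $\exp(-\|\cdot-x\|^2)$, normalized to have norm one. The map $\phi$ is smooth. With $\kappa(x,y)=e^{-\|x-y\|^2/2}$, we have

$$\langle\phi(x),\phi(y)\rangle=\kappa(x,y),\qquad\langle\phi(x),D\phi(y)u\rangle=\kappa(x,y)\langle u,x-y\rangle,\qquad\|D\phi(y)u\|=\|u\|.$$

Let $W_i$ be the closed convex hull of the vectors

$$U=D\phi(y)u+(g_i(y)-\nu)\phi(y),\qquad y\in p(\mathbb{R}),\ u\in\partial g_i(y),\ \nu\in\{0,\mu\}.$$

They have norm at most $\sqrt2$. Put $F_i(X)=\max_{U\in W_i}\langle U,X\rangle$. For each displayed vector,

$$\langle U,\phi(x)\rangle=\kappa(x,y)\big(g_i(y)+\langle u,x-y\rangle-\nu\big)\le\kappa(x,y)g_i(x),$$

with equality if $y=x$ and $\nu=0$. On the unit ball, $e^{-2}\le\kappa\le1$. Hence, for $x=p(t)$ and the point $z$ given by (d), property (b) yields

$$F_i(\phi(x))=g_i(x)\ge0,\qquad F_i(\phi(z))\le g_i(x)-e^{-2}\varepsilon. \tag{10}$$

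*Step 2: lifting the curve.* The function $r_0(t)=\exp\int_0^t(\mu-\gamma)$ is periodic, with values in $[e^{-1},e]$. Let $s_k=\sum_{l<k}\beta_l$, let $k_0$ be the first index with $\beta_{k_0}<\mu$, and define $t_0$ by $\int_0^{t_0}r_0=s_{k_0}$. For $t\ge0$ put

$$r(t)=r_0(t)e^{-\mu\max\{t-t_0,0\}},\qquad s=\int_0^tr,\qquad X(s)=r(t)\phi(p(t)).$$

Let $\nu=\mu$ for $t<t_0$ and $\nu=0$ afterwards, so that $\nu\le\beta_k$ when $s\in[s_k,s_{k+1})$. Since $\dot r=(\nu-\gamma)r$, the vector $U(s):=-X'(s)$ satisfies

$$U(s)=D\phi(p)(-\dot p)+(\gamma-\nu)\phi(p)\in W_{i(t)},\qquad F_{i(t)}(X(s))-\langle U(s),X(s)\rangle=r\nu\le3\nu. \tag{11}$$

As $t\to\infty$, $s$ tends to a finite limit $s_\infty$ and $X$ tends to $0$. Put $X(s)=0$ for $s\ge s_\infty$.

Apply the same computation to the closed curve $r_0(t)\phi(p(t))$ and integrate over a period. This gives $\bar\lambda\in\Delta$ and $\overline U_i\in W_i$ with

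$$\sum_i\bar\lambda_i\overline U_i=0. \tag{12}$$

We have $r(t)\ge e^{-2}$ for $t\le t_0+1/\mu$, hence for $s\le s_{k_0}+e^{-2}/\mu$. This range contains $s_N$, because $s_N\le s_{k_0}+N\mu\le s_{k_0}+1/(8\mu)$. Put $X^k=X(s_k)$. By (10) and homogeneity, for each $k\le N$ there is $Z^k\in H$ with

$$\|Z^k\|\le3,\qquad F_i(Z^k)\le F_i(X^k)-e^{-4}\varepsilon\quad\text{for all }i. \tag{13}$$

Let $k^*>N$ be the first index with $s_{k^*}\ge s_\infty$. For $k<k^*$, average $U(s)$ over $[s_k,s_{k+1}]$ separately for each index, using the combination (12) when $s\ge s_\infty$. We obtain $\lambda^k\in\Delta$ and $U_i^k\in W_i$ such that, with $V^k=\sum_i\lambda_i^kU_i^k$,

$$X^{k+1}=X^k-\beta_kV^k,\qquad F_i(X^k)-\langle U_i^k,X^k\rangle\le7\beta_k. \tag{14}$$

The inequality follows from (11), since $F_i-\langle U,\cdot\rangle$ is $2\sqrt2$-Lipschitz and $\|X(s)-X^k\|\le\sqrt2\beta_k$ on the interval. When $\lambda_i^k=0$, take any $U_i^k\in W_i$ attaining $F_i(X^k)$.

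*Step 3: the problem.* Let $H_0$ be the span of the finitely many vectors $X^k,Z^k,U_i^k,\overline U_i$. We work in $H_0\times\mathbb{R}^{k^*}\times\mathbb{R}$. Index the basis of the middle factor by $0,\dots,k^*-1$, and put $e_{k^*}=0$. With $\delta=1/20$, define

$$x^k=\big(\delta X^k,\ \tfrac14\beta_ke_k,\ 0\big)\quad(k\le k^*),\qquad a^k=\tfrac14\Big(e_k-\frac{\beta_{k+1}}{\beta_k}e_{k+1}\Big)\quad(k<k^*).$$

Then $x^k\in C$ and $x^{k^*}=0$. Monotonicity of the stepsizes gives $\frac1{16}\le\|a^k\|^2\le\frac18$. For $k<k^*$ put

$$u_i^k=\big(\delta U_i^k,\ (1+c_i^k)a^k,\ b_i^k\big),\qquad c_i^k=-\frac{\delta^2\langle U_i^k-V^k,V^k\rangle}{\|a^k\|^2}.$$

Here $|c_i^k|\le64\delta^2=0.16$, so $\|u_i^k\|<1$ if $b_i^k=0$. Since $m\ge2$, we can scale a nonzero vector orthogonal to $\lambda^k$ to obtain $b^k\in\mathbb{R}^m$ with $\langle\lambda^k,b^k\rangle=0$ and $\max_i\|u_i^k\|=1$.

The vector $\bar u^k=\sum_i\lambda_i^ku_i^k$ equals $(\delta V^k,a^k,0)\ne0$. It satisfies

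$$x^{k+1}=x^k-\beta_k\bar u^k,\qquad\langle u_i^k,\bar u^k\rangle=\|\bar u^k\|^2\quad\text{for all }i. \tag{15}$$

Define $f_i=\max_{k\le k^*}\ell_i^k$, where

$$\ell_i^k(x)=\delta^2\big(F_i(X^k)+\beta_k\big)+\langle u_i^k,x-x^k\rangle\quad(k<k^*),\qquad\ell_i^{k^*}(x)=\big\langle(\delta\overline U_i,0,0),x\big\rangle.$$

These functions are convex, polyhedral and $1$-Lipschitz.

*Step 4: verification.* Let $k<k^*$ and $x=(\delta X,\zeta,0)$, where $\zeta$ is a nonnegative multiple of some $e_l$ with $l\ne k$. Then $\langle a^k,\zeta\rangle\le0$, and (14) gives

$$\ell_i^k(x)\le\delta^2\langle U_i^k,X\rangle+8\delta^2\beta_k-\frac{0.84}{16}\beta_k<\delta^2F_i(X). \tag{16}$$

Also $\ell_i^{k^*}(\delta X,\zeta,0)\le\delta^2F_i(X)$ for every $\zeta$. It follows that $\ell_i^k$ is the only active piece of $f_i$ at $x^k$, for each $k\le k^*$. Hence $f$ is differentiable at these points, and $f(0)=0\preceq f(x^k)$ by (10).

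For $k<k^*$ we have $\nabla f_i(x^k)=u_i^k$ and $\eta_k=1$. By (15), every index attains the maximum in (3) at $w=-\beta_k\bar u^k$. This feasible point therefore satisfies the optimality condition of (3), and the next iterate is $x^{k+1}$. At $x^{k^*}=0$ the algorithm stops, by (12). Thus (H) holds for the whole run.

Finally, let $k\le N$. The point $z^k=(\delta Z^k,0,0)$ lies in $C$, which has diameter one. By (16) and (13),

$$f_i(z^k)\le\delta^2F_i(Z^k)\le f_i(x^k)-\delta^2e^{-4}\varepsilon\quad\text{for all }i,$$

and $\delta^2e^{-4}>1/22000$. □

It remains to construct cycles. For two objectives, a skew quadrilateral in $\mathbb{R}^3$ suffices.

**Proposition 2.** *For $0<\theta\le1/32$ there is a $(2,2\theta^2,\theta/48)$-cycle.*

*Proof.* On $\mathbb{R}^3$ put $h_i=\max\{A_i,\theta B_i\}$ for $i=1,2$, where

$$A_1=1+5\theta-2x_1-x_2,\qquad B_1=4-2x_1+x_2,$$

$$A_2=1+5\theta+2x_1-x_3,\qquad B_2=4+2x_1+x_3.$$

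Consider the closed polygon with successive vertices

$$(-2,0,0),\quad(0,1,0),\quad(2,0,0),\quad(0,0,1).$$

On the first edge, $h_1=A_1$. Moving with velocity $-\nabla A_1$ takes time $1$, and $h_1$ falls from $5+5\theta$ to $5\theta$. On the second edge, $h_1=\theta B_1$. Moving with velocity $-\theta\nabla B_1$ takes time $1/\theta$, and $h_1$ falls from $5\theta$ to $0$. The isometry $x\mapsto(-x_1,x_3,x_2)$ gives the same statements for $h_2$ on the other two edges. The active value thus has integral $10(1+\theta)$ over a period, and mean $5\theta$.

On the polygon, $0\le B_i\le8$, $0\le h_i\le6$ and $A_1+A_2\ge1$. Fix a point $x$ on it. By symmetry we may assume that $A_2(x)\ge1/2$. Put $z=x+(1,0,4)/(32\theta)$. Passing from $x$ to $z$ lowers each of $A_1$, $A_2$ and $\theta B_1$ by at least $1/16$, while

$$\theta B_2(z)\le8\theta+\tfrac3{16}\le\tfrac7{16}\le h_2(x)-\tfrac1{16}.$$

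Hence $h_i(z)\le h_i(x)-1/16$ for both $i$. Rescale with $\Lambda=3$ and $\rho=1/\theta$. □

For many objectives, we amplify a triangle.

**Proposition 3.** *Suppose that an amplifier of type $(a,q,M)$ is directed by $w$, with $M\le Pq$ and $\|w\|\le P$. Then there is an $(a+3,\ 1/(3q),\ 1/(2100P^4))$-cycle.*

*Proof.* Note that $P\ge1$. In $\mathbb{R}^3$, with indices modulo $3$, take the closed chain with points $e_j/2$, functions $\ell_j(x)=\frac12\langle e_j-e_{j+1},x\rangle$, and three different colors. Amplify it to a closed chain with $3M$ steps in $\mathbb{R}^3\times Z$. Its main functions are $\hat\ell_j=(q/r)\ell_j(x)+\chi(z)$, and $x$ runs around the triangle with vertices $qe_j/2$. The chain lies in $B[0;Pq]$ and has diameter at most $3M/2$. Hence each of its functions $\ell$ satisfies $1+\ell\le3Pq$ on the whole chain.

Add a real coordinate $y$, equal to zero on the chain. For the three main colors $j$ and the auxiliary colors $i$, define

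$$h_j=\max\{1+\hat\ell_j,\ 20P\langle e_{j+2},x\rangle-y\},\qquad h_i=\max\big(\{-y\}\cup\{1+\ell:\ell\text{ has color }i\}\big).$$

These functions are $21P$-Lipschitz and take values in $[0,10Pq]$ on the chain. Along a step with function $\ell$, the function of its color equals $1+\ell\in[0,2]$. This follows from (C2) and (C3), and from $\langle e_{j+2},x\rangle=0$ on edge $j$. Traversing each step in unit time therefore gives property (a).

Fix a point of the chain. Choose $j$ with $\langle e_{j+2},x\rangle\ge q/4$, so that $h_j\ge5Pq$ there. Let $v=2(e_j-e_{j+1})$. Then $\ell_j(v)=2$ and $\ell_{j+1}(v)=\ell_{j+2}(v)=-1$. Consider the direction

$$d=\big(2P(r/q)v,\ w,\ 81P^3\big),\qquad\|d\|\le88P^3.$$

We have $r/q\le P$ and $|\chi(w)|\le P$. So every affine piece of every function has derivative at most $-1$ along $d$, except $1+\hat\ell_j$, whose derivative is at most $5P$. After a displacement by $(q/5)d$, this exceptional piece is at most $4Pq$. Hence all $a+3$ functions decrease by at least $q/5$.

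All the points involved lie in $B[0;20P^3q]$. Rescale with $\Lambda=21P$ and $\rho=20P^3q$. The active values become at most $1/(210q)$, their integral at most $6M/\rho^2\le1$, and the margin becomes $1/(2100P^4)$. □

We can now prove the main result.

**Theorem 2.** *For every $m\ge2$ there is $N_0(m)$, with $N_0(2)=1$, such that the following holds. For each $N\ge N_0(m)$ and each admissible $\{\beta_k\}$, there are a ball $C$ of diameter one in some $\mathbb{R}^n$, a point $x^0\in C$, and $m$ convex polyhedral objectives, such that (H) holds, $f$ is differentiable at all iterates of Algorithm A, and*

$$\operatorname{gap}(x^k)\ge10^{-8}\,N^{-\min\{1/4,\ 168/m\}}\qquad(0\le k\le N).$$

*Proof.* If $m\le672$, take $\theta=N^{-1/4}/32$ in Proposition 2, and repeat a function to have $m$ objectives. Since $N(2\theta^2)^2\le1/8$, Proposition 1 applies for every $N\ge1$. It gives a gap of at least $\theta/(48\cdot22000)\ge10^{-8}N^{-1/4}$.

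If $m>672$, let $L=\lceil m/12\rceil$, so that $L\ge20$ and $11L+3\le m$. For large $N$, apply Lemma 5 with $Q=\sqrt N$, and then Proposition 3 with $P=Q^{7/L}$. After repeating functions if necessary, we obtain an $(m,\mu,\varepsilon)$-cycle with $N\mu^2\le1/9$ and

$$\varepsilon=\frac{N^{-14/L}}{2100}\ge\frac{N^{-168/m}}{2100}.$$

Proposition 1 completes the proof. □

To summarize, let $E_m(N)$ be the infimum, over admissible stepsizes, of the supremum of $\min_{k<N}\operatorname{gap}(x^k)$ over all runs with $m$ objectives that satisfy (H), in any dimension. In Theorem 1 take $\beta_k=N^{-1/2}$ for $k<N$ and $\beta_k=1/k$ for $k\ge N$. Together with Theorem 2, this gives the following.

**Corollary 1.** *For every $N\ge1$,*

$$10^{-8}N^{-1/4}\le E_2(N)\le12N^{-1/4}.$$

*For every $m\ge2$ and $N\ge N_0(m)$,*

$$10^{-8}N^{-168/m}\le E_m(N)\le12N^{-1/(2m)}.$$

*In particular, there is no $a>0$ such that $E_m(N)=O(N^{-a})$ for every $m$, even if the constant may depend on $m$.*

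The domination hypothesis thus gives a polynomial complexity for each fixed number of objectives, but the degree grows linearly with that number. We have not optimized the constant $168$, and we do not determine the exact exponent for $m\ge3$. The lower bounds concern the iterates themselves, nonincreasing stepsizes and large dimension. Averaged iterates, stepsizes that are not monotone, and problems in a fixed dimension are not covered by them.
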